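# Error-Correcting Rankings and Tournaments with Optimal Regret Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic pairwise tournament that ranks all $n$ players against an adversary who pays the skill difference for each outcome she reverses. The tournament has no robustness parameter. It can be stopped after any number $t\ge C\log n$ of rounds, and its entire ranking then has regret ratio $4+O(\sqrt{\log n/t})$. If only a winner is needed, a playoff lowers the ratio to $3+O(\sqrt{\log n/t})$. Both leading constants are optimal, even among algorithms that decide adaptively when to stop.

## 1 Introduction

Consider a league whose games may be fixed. Its organizers want to name a champion, but they also want to publish complete standings, and they may not know how long the season will last. How much fixing can the standings survive?

Beygelzimer, Langford, and Ravikumar [3] studied this question for the champion alone. They measure a tournament by its *regret ratio*, the harm an adversary can do divided by what she spends per round. We extend their guarantee to the whole ranking and to all stopping times, and we find the optimal constants for both problems. Depth $O(\log n)$ suffices to come within any fixed distance of these constants.

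**Previous Approaches** The main theorem of [3] bounds the regret ratio of a $k$-elimination tournament by $4+n/k$ when $k$ is a power of two. It gives $4+2\ln n/k+2\sqrt{\ln n/k}$ when $n\le 2^{62}$ and $k\le4\log_2 n$. A later version [4], whose final phase uses importance-weighted comparisons, lowers the first bound to $3+n/(2k)$. That bound approaches 3 only at depth much larger than $n$. These tournaments fix $k$ in advance and return one player. The lower bounds in [3] are 2 in general, and $3-2/n$ when the depth does not depend on the outcomes.

Other work assumes a different kind of error. Feige et al. [8] sort and select under independent noise. Yao and Yao [12] introduced sorting networks with passive faults, and Piotrów [11] tolerates $k$ such faults in depth $O(k+\log n)$. A passive fault cannot reverse a pair that is already in order. Our adversary can, and she decides games between equally skilled players for free, so her answers need not be close to any total order.

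**The Problem** We use the model of [3]. There is a set $V$ of $n\ge2$ players with hidden skills $s_v\in[0,1]$. Throughout, $m=\lceil\log_2 n\rceil$. In each round a deterministic algorithm $B$ chooses disjoint pairs of players, and each pair plays one game. An adversary $A$ chooses the skills and all outcomes. If the realized tournament is $T$, she pays
$$\ell_A(T)=\sum_{\text{games of }T}\max\{s_{\rm loser}-s_{\rm winner},0\}.$$
We write $d(T)\ge1$ for the number of rounds.

A *selection algorithm* returns a player $w$ and has loss $\ell_B(T)=\max_v s_v-s_w$. A *ranking algorithm* returns an order $\sigma$ of $V$, best player first, and has loss
$$\ell_B(T)=\max_{i\le j}\,\bigl(s_{\sigma(j)}-s_{\sigma(i)}\bigr).$$
For every $i$, this loss bounds the difference between $s_{\sigma(i)}$ and the $i$-th largest skill. In particular, it bounds the selection loss of $\sigma(1)$.

**Definition 1.** *The* regret ratio $\rho(B)$ *is the least $\rho$ such that $\ell_B(T)\le\rho\,\ell_A(T)/d(T)$ for every adversary. It is infinite if there is no such $\rho$.*

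**Simple Strategies that Do Not Work**

*Repeat the games of a sorting network.* Replacing each comparator by a series of $2k-1$ games takes $\Omega(k\log n)$ rounds. The adversary can still reverse a series in the last layer at cost $k$, so the ratio is $\Omega(\log n)$.

*Count losses.* Two players of skill 1 can give each other any number of losses at no cost. A bad record does not by itself show that a player is weak, so we keep records for sets of players.

*Apply exponential weights to all sets.* There are $2^n$ sets, and a set can lose about $n/2$ games in one round. Either fact puts a power of $n$ into the standard error bound. Most of our work goes into removing these two obstacles.

**Summary of Results** One tournament gives ratio $4+O(\sqrt{\log n/t})$ for ranking at every time $t\ge C\log n$, and ratio $3+O(\sqrt{\log n/t})$ for selection after a playoff (Theorem 2). All games are ordinary unweighted games. In the parametrization of [3], the guarantee $\ell_B\le\ell_A/k$ holds for all $n$ and $k$ at the following depths.

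| Output | Depth | Lower bound on $\rho$ at any depth |
|---|---|---|
| Full ranking, $k$ not known in advance | $4k+O(\sqrt{k\log n}+\log n)$ | $4-O(1/\sqrt{\log n})$ |
| Winner | $3k+O(\sqrt{k\log n}+\log n)$ | $3$, for all $n\ge5$ |

These bounds concern rounds. We compute the pairings by exhaustive search, which is not efficient. The lower-order terms also contain large constants, including that of the AKS sorting network, so explicit values from [3], such as ratio 5.5 at depth $22\ln n$, are not superseded.

## 2 A Single Order

A game *hits* a set $S\subseteq V$ if a member of $S$ loses it to a nonmember. Let $h(S)$ be the number of hits among the games under discussion. When $S$ has skill 1 and everyone else has skill 0, the adversary pays exactly $h(S)$. These skill vectors are the only ones we need to consider.

**Lemma 1.** (Thresholds) *Let $\lambda>0$. A ranking algorithm has $\ell_B\le\ell_A/\lambda$ if $h(S)\ge\lambda$ for every $S$ that is not a prefix of its output. The same holds for a selection algorithm if $h(S)\ge\lambda$ for every nonempty $S$ that omits the winner.*

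**Proof:** Put $S_\theta=\{v:s_v>\theta\}$, so that $\ell_A=\int_0^1h(S_\theta)\,d\theta$. A positive loss has the form $s_v-s_u$, where $u$ is ranked before $v$ or is the winner. For $s_u\le\theta<s_v$, the set $S_\theta$ contains $v$ and omits $u$, so $h(S_\theta)\ge\lambda$. ∎

For an order $\pi$ of $V$, define
$$\operatorname{asc}_\pi(S)=|\{i:\pi(i)\notin S,\ \pi(i+1)\in S\}|,\qquad a_\pi(S)=\min\{\operatorname{asc}_\pi(S),2\}.$$
Thus $a_\pi(S)=0$ exactly when $S$ is a (possibly empty) prefix of $\pi$.

To *play* $\pi$ means to have each adjacent pair meet once, which we do in two rounds. If the earlier player won every game, $S$ would be hit $\operatorname{asc}_\pi(S)$ times. The next lemma finds an order for which the adversary gains almost nothing, on average, by answering in any other way. Its error term does not depend on $n$.

**Lemma 2.** (Single Order) *Let $\mu$ be a probability distribution on subsets of $V$, and let $0<\eta\le1/2$. There is an order $\pi$ such that, for all outcomes of playing $\pi$,*
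$$\sum_S\mu(S)\,e^{\eta(a_\pi(S)-h(S))}\le1+65\eta^2.$$

**Proof:** Write the membership word of $S$ along $\pi$, and let $b_\pi(S)\ge1$ be its number of maximal constant blocks. Then $h(S)\le b_\pi(S)$ and $\operatorname{asc}_\pi(S)\ge(b_\pi(S)-2)/2$. We will sort the players by their weight under $\mu$, after discounting the sets that the resulting order breaks into many blocks. A fixed point resolves the circularity.

Given discounts $\omega(S)\in[0,1]$, put $p_v=\sum_{S\ni v}\mu(S)\omega(S)$. Draw independent $\xi_v$ uniformly from $[0,\eta/n]$, and let $\pi$ list the players by decreasing $p_v+\xi_v$. The probability of each order is continuous in $\omega$, and hence so is $\beta(S)=\mathbb E\,b_\pi(S)$. By Brouwer's theorem we can choose $\omega$ with
$$\omega(S)=\min\{1,\,6/\beta(S)\}\quad\text{for all }S.$$

We need three estimates. The first is
$$\omega(S)\,\mathbb E\operatorname{asc}_\pi(S)\ge\mathbb E\,a_\pi(S).\tag{1}$$
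This is immediate if $\omega(S)=1$. Otherwise $\beta(S)>6$, and the left side is at least $3-6/\beta(S)\ge2$.

The second uses the Efron–Stein inequality [6]: if $Z$ is a bounded function of independent variables $\xi_v$, and each $Z_v$ is a bounded function of the variables other than $\xi_v$, then $\operatorname{Var}Z\le\sum_v\mathbb E(Z-Z_v)^2$. Take $Z=b_\pi(S)$, and let $Z_v$ count the blocks after $v$ is deleted. The difference $Z-Z_v$ lies in $\{0,1,2\}$ and vanishes unless $v$ forms a block alone. At most $Z$ players do so. Hence $\operatorname{Var}Z\le4\beta(S)$, and
$$\omega(S)^2\,\mathbb E\,b_\pi(S)^2\le\omega(S)^2\bigl(\beta(S)^2+4\beta(S)\bigr)\le60.\tag{2}$$

Third, for every order that can be drawn and all outcomes of playing it,
$$\sum_S\mu(S)\omega(S)h(S)\ge\sum_S\mu(S)\omega(S)\operatorname{asc}_\pi(S)-\eta.\tag{3}$$
To see this, let $u$ immediately precede $v$. If $u$ wins, the pair contributes equally to the two sums. If $v$ wins, its contribution on the left minus that on the right is $p_u-p_v\ge-\eta/n$. There are $n-1$ pairs.

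Now put $y=\eta(a_\pi(S)-\omega(S)h(S))$. We have $y\le1$ and $y^2\le\eta^2(4+\omega(S)^2b_\pi(S)^2)$. Also $e^{\eta(a_\pi(S)-h(S))}\le e^y\le1+y+y^2$. By (3), the sum in the lemma is at most
$$1+\eta^2+\eta\sum_S\mu(S)\bigl(a_\pi(S)-\omega(S)\operatorname{asc}_\pi(S)\bigr)+\eta^2\sum_S\mu(S)\bigl(4+\omega(S)^2b_\pi(S)^2\bigr).$$
This expression does not depend on the outcomes. By (1) and (2), its expectation over $\pi$ is at most $1+65\eta^2$, so some order satisfies the bound. ∎

## 3 Multiple Orders: Error-Correcting Rankings

**Algorithm Description** The tournament plays a sequence of orders, interrupted occasionally by *warm-ups*. A warm-up takes $O(m)$ rounds and has three stages.

1. Run a sorting network of depth $O(m)$, which exists by Ajtai, Komlós, and Szemerédi [1], with a game at each comparator. Number the players $1,\dots,n$ in the output order, best first.
2. Play $8m$ rounds as follows. For each $j\in\{1,\dots,m\}$, list by number the players with exactly $j-1$ losses in this stage. Pair the first with the second, the third with the fourth, and so on. Unpaired players sit out.
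3. Play $8m$ more rounds by the same rule, counting wins in this stage instead of losses.

Stage 2 is a variant of the first phase in [3], with opponents chosen by the sorted order.

The tournament is divided into *epochs* with parameters $q=m,2m,4m,\dots$. An epoch sets $\eta=\frac12\sqrt{m/q}$, runs $\lceil26/\eta\rceil$ separate warm-ups, and then plays $q$ orders. During the epoch, the *weight* of a set $S$ is
$$\exp\Bigl(\eta\Bigl(\sum_\pi a_\pi(S)-h(S)\Bigr)\Bigr).$$
The sum is over the orders completed in this epoch, and $h$ counts all games of the epoch, including its warm-ups. Each order is chosen to minimize the largest total weight that can result from playing it. This is an exponential-weights potential [10], used in the manner of Blackwell approachability [5].

Suppose the tournament is stopped after $t$ rounds, and let $\pi_1,\dots,\pi_N$ be the completed orders from all epochs. There are two ways to finish.

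*Ranking.* Sort the players by their median position in these orders, meaning the $\lceil N/2\rceil$-th smallest, and break ties arbitrarily. This is median rank aggregation [7]. It uses no further games.

*Playoff.* Give each player one life for each order that it heads, and call a player alive while it has a life. In playoff round $j$, the first and last alive players in $\pi_j$ meet, and the loser gives up one life. When only one player is alive, that player wins.

**Analysis** Call the first $t$ rounds *$\Delta$-faithful* if their games satisfy
$$h(S)\ge\sum_{j=1}^Na_{\pi_j}(S)-\Delta\quad\text{for every }S\subseteq V.$$
We first show that this property is enough for both outputs.

**Theorem 1.** (Ranking and Playoff) *Suppose the first $t$ rounds are $\Delta$-faithful and $N\ge1$. Then every set that is not a prefix of the ranking has been hit at least $N/2-\Delta$ times. The playoff lasts at most $N-1$ rounds, and by its end every nonempty set omitting the winner has been hit at least $N-\Delta$ times.*

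**Proof:** Suppose $S$ is a prefix of more than half of the orders. Its members have median position at most $|S|$, and all other players have median position greater than $|S|$. So $S$ is a prefix of the ranking. A set that is not a prefix of the ranking therefore has $a_{\pi_j}(S)\ge1$ for at least $N/2$ indices $j$, which proves the first claim.

The playoff starts with $N$ lives and removes one per round, so it lasts at most $N-1$ rounds. Let $w$ be its winner, and let $S$ be nonempty with $w\notin S$. Let $f_j$ indicate that $\pi_j(1)\in S$. Let $g_j$ indicate that playoff round $j$ takes place and is between two members of $S$.

The members of $S$ form $\operatorname{asc}_{\pi_j}(S)+f_j$ maximal intervals of $\pi_j$. There is at least one such interval. If $g_j=1$ there are at least two, because $w$ is alive in round $j$ and so lies between the two opponents. Hence
$$a_{\pi_j}(S)+f_j\ge1+g_j.$$
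The members of $S$ lose all their $\sum_jf_j$ lives, and exactly $\sum_jg_j$ of these are lost to one another. The playoff thus hits $S$ exactly $\sum_j(f_j-g_j)$ times. In total $S$ is hit at least $\sum_j(a_{\pi_j}(S)+f_j-g_j)-\Delta\ge N-\Delta$ times. ∎

**Theorem 2.** (Main Theorem) *There is an absolute constant $C$ such that the following hold for all $n\ge2$ and all adversaries.*

**Part 1.** *At every time $t\ge Cm$, the current ranking satisfies*
$$\ell_B(T)\le\Bigl(4+C\sqrt{m/t}\Bigr)\frac{\ell_A(T)}{t},$$
*where $T$ consists of the first $t$ rounds.*

**Part 2.** *Starting the playoff after $t\ge Cm$ rounds gives a selection algorithm of depth at most $3t/2$ with*
$$\rho(B)\le3+C\sqrt{m/t}.$$

*Moreover, for every $k\ge1$, the guarantee $\ell_B\le\ell_A/k$ is reached at depth $4k+O(\sqrt{km}+m)$ for ranking and at depth $3k+O(\sqrt{km}+m)$ for selection.*

**Proof:** Let $c\ge1$ be the constant of Theorem 3 below. By that theorem and Theorem 1, we may apply Lemma 1 with
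$$\lambda_1=t/4-\tfrac32c\sqrt{mt}\quad\text{for ranking},\qquad\lambda_2=t/2-2c\sqrt{mt}\quad\text{for selection}.$$
The playoff adds fewer than $N\le t/2$ rounds. If $t\ge144c^2m$, then $t/\lambda_1\le4+48c\sqrt{m/t}$ and $(3t/2)/\lambda_2\le3+24c\sqrt{m/t}$. Both parts follow with $C=144c^2$.

For the last statement, $\lambda_1\ge k$ once $\sqrt t\ge2\sqrt k+6c\sqrt m$, and $\lambda_2\ge k$ once $\sqrt t\ge\sqrt{2k}+4c\sqrt m$. ∎

It remains to prove faithfulness. Lemma 2 controls the growth of the total weight. The next three lemmas show that the warm-ups first reduce it from $2^n$ to a polynomial in $n$. The first is the Hamming distance argument of Yao and Yao [12], applied to reversed outcomes.

**Lemma 3.** (Sorting Stage) *If stage 1 hits $S$ at most $r$ times and $P=\{1,\dots,|S|\}$, then $|S\setminus P|=|P\setminus S|\le r$.*

**Proof:** Mark a wire 1 when it carries a member of $S$, and 0 otherwise. Compare the actual run with a correct run on the same binary input. A game that does not hit $S$ acts on the marks as a correct comparator, and a correct comparator does not increase Hamming distance. A game that hits $S$ increases the distance by at most 2. The correct run ends with its ones on $P$, so $|S\triangle P|\le2r$. ∎

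**Lemma 4.** (Elimination Stage) *At most $m$ players finish stage 2 with fewer than $m$ losses.*

**Proof:** For $1\le j\le m$, let $n_j$ count the players with $j-1$ losses, and put $z_j=\max\{n_j-1,0\}$. Set $n_0=z_0=0$. One round replaces $n_j$ by $\lceil n_j/2\rceil+\lfloor n_{j-1}/2\rfloor$, so the new $z_j$ is at most $z_j/2+z_{j-1}$. Each round therefore multiplies $\sum_j4^{1-j}z_j$ by at most $3/4$. After $8m$ rounds this sum is less than $2^m(3/4)^{8m}<4^{-m}$, which forces every $z_j$ to be zero. ∎

We now count the sets with few hits by describing each one along a forest in which it is rarely hit. The idea resembles Karger's counting of small cuts by tree packings [9].

**Lemma 5.** (Warm-up Bound) *For all outcomes of one warm-up, $\sum_Se^{-26h(S)}\le e^{18m}$.*

**Proof:** Fix the outcomes, an integer $r\ge0$, and a prefix $P$ of the numbering. We count the sets $S$ with $|S|=|P|$ and $h(S)\le r$.

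For $1\le j\le m$, define $F_j$ by letting the parent of $v$ be the player who dealt $v$ its $j$-th loss in stage 2. The parent's own $j$-th loss comes later, if at all, so $F_j$ is a forest. By Lemma 4 it has at most $m$ roots. Since opponents are consecutive in their list, each round creates at most one edge of $F_j$ between $P$ and its complement. Let $R_j$ consist of the roots and of the players outside $P$ whose parent is in $P$. Then $|R_j|\le9m$.

Put $X=S\setminus P$, so that $|X|\le r$ by Lemma 3. In $F_j$, let $x_j$ count the members of $X$ whose parent is outside $S$, and let $y_j$ count all children of members of $X$. The $x_j$ count distinct hits, so $\sum_jx_j\le r$. The $y_j$ count distinct games won by members of $X$, so $\sum_jy_j\le8mr$. Some $j$ therefore has
$$mx_j+y_j\le9r.$$
We describe $X$ by giving:

- this index $j$, in $m$ bits;
- the set $X\cap R_j$, in at most $9m$ bits;
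- the $x_j$ members whose parent is outside $S$, as a delimited list of $(m+1)x_j+1$ bits;
- one membership bit for each child of each member of $X$, in the order that a search from the members already named discovers them, for $y_j$ bits in all.

Any member of $X$ not named in the second or third item has its parent in $X$. The search therefore recovers all of $X$, and the decoder knows when it has finished. The description has at most $11m+18r$ bits, so there are at most $2^{11m+18r}$ possibilities for $S\setminus P$.

The same bound holds for $P\setminus S$. Reverse the outcomes of stage 3, which makes it a run of the stage 2 rule, and apply the argument to $V\setminus S$ and $V\setminus P$.

There are $n+1\le2^{2m}$ choices of $P$, so at most $2^{24m+36r}$ sets have $h(S)\le r$. It follows that
$$\sum_Se^{-26h(S)}\le\sum_S2^{-37h(S)}\le\sum_{r\ge0}2^{24m-r}\le2^{25m}\le e^{18m}.\qquad∎$$

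**Theorem 3.** (Faithfulness) *There is an absolute constant $c\ge1$ such that, for every $t\ge m$, the first $t$ rounds are $c\sqrt{mt}$-faithful and $t/2-c\sqrt{mt}\le N\le t/2$.*

**Proof:** Consider an epoch with parameter $q$. Let $K=\lceil26/\eta\rceil$, and let $h_i$ count the hits in its $i$-th warm-up. By convexity and Lemma 5, the total weight after the warm-ups is
$$\sum_Se^{-\eta\sum_ih_i(S)}\le\sum_Se^{-\frac{26}K\sum_ih_i(S)}\le\frac1K\sum_i\sum_Se^{-26h_i(S)}\le e^{18m}.$$
Apply Lemma 2 with $\mu$ proportional to the current weights. Each order multiplies the total weight by at most $e^{65\eta^2}$. No single weight exceeds the total, so after any number of completed orders the games of this epoch satisfy
$$\sum_\pi a_\pi(S)-h(S)\le18m/\eta+65\eta q\le69\sqrt{mq}.$$
This bound is trivial during the warm-ups, and the games of an unfinished order can only decrease its left side.

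Every epoch begun within $t$ rounds has $q\le t$. This holds for the first because $t\ge m$, and for a later one because its predecessor lasted at least $q$ rounds. The values $\sqrt{mq}$ of these epochs thus sum to at most $4\sqrt{mt}$. Adding the bounds over the epochs proves faithfulness.

The warm-ups of an epoch take $O(m/\eta)=O(\sqrt{mq})$ rounds, for a total of $O(\sqrt{mt})$. All the remaining rounds, except at most one, belong to completed orders. This gives the bounds on $N$. ∎

## 4 Application to Learning

As in [3, 4], the tournament reduces a problem with $n$ labels to binary classification. It now ranks all labels by conditional probability.

Let $D$ be a distribution on examples $(x,y)$ with $y\in V$, and take $s_v=D(v\mid x)$. A binary classifier $f$ decides each game from $x$, the round number, and the unordered pair of labels. To generate a binary example, draw $(x,y)$ and a uniformly random round of the tournament on $x$, and condition on $y$ playing in that round. The example is that game, with $y$ as the correct answer. Let $\operatorname{reg}(f)$ be the error of $f$ on this distribution minus the least possible error on it. When the playoff is used, pad the tournament to $\lfloor3t/2\rfloor$ rounds.

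**Corollary 1.** *For $t\ge Cm$, the expected loss of the label ranking is at most $(4+C\sqrt{m/t})\operatorname{reg}(f)$. With the playoff, the multiclass regret of the selected label is at most $(3+C\sqrt{m/t})\operatorname{reg}(f)$.*

**Proof:** Let $d$ be the depth. Given $x$, and before conditioning, a game contributes $\max\{s_{\rm loser}-s_{\rm winner},0\}/d$ to the excess error. Conditioning divides by a probability, so $\operatorname{reg}(f)\ge\mathbb E_x\,\ell_A/d$. Now take expectations in Theorem 2, whose proof already allows depth $3t/2$ in Part 2. ∎

## 5 Lower Bounds

Both bounds allow the depth to depend on the outcomes. The adversary may name the skills at the end: the algorithm is deterministic and sees only outcomes, so she could have computed them in advance.

The first bound adapts Berlekamp's three-candidate argument for coding with feedback [2]. It raises the general lower bound of [3] from 2 to 3.

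**Theorem 4.** *Every selection algorithm on $n\ge5$ players has $\rho(B)\ge3$.*

**Proof:** At least three players are undefeated after round 1. Fix three, and from then on let them beat everyone else. Write their loss counts as $a\le b\le c$. The adversary maintains $b\le a+1$ as follows. In a game between two of them, a player with count $c$ loses if one takes part. Otherwise a player with count $a$ loses.

Each round contains at most one game among the three. After $t$ rounds we thus have $3b-1\le a+b+c\le t-1$, so two of them have at most $t/3$ losses each. One of these two is not the winner. Give it skill 1 and all others skill 0. The loss is 1 and the cost is at most $t/3$. ∎

Ranking is harder, because the adversary can keep changing where one player appears to belong.

**Theorem 5.** *Let $n\ge8$ and $M=\lfloor\frac13\log_2n\rfloor$. Every ranking algorithm has $\rho(B)\ge4-52/\sqrt M$.*

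**Proof:** Put $\varepsilon=1/\sqrt M$. Whenever the algorithm stops, we exhibit two sets with few hits, neither containing the other. One of them is not a prefix of the output, and using its indicator as the skills forces loss 1.

In the first $M$ rounds, no undefeated player loses to a player who has already lost. At least $n/2^M\ge4^M\ge M(2^M+1)$ players remain undefeated. If the algorithm stops by then, two undefeated singletons make the ratio infinite.

Otherwise, form groups $0,\dots,M-1$ from undefeated players. Each group has one *probe* and $2^M$ *pivots*, numbered from 1. From now on, earlier groups beat later groups, and all groups beat the ungrouped players. Within a group, a pivot beats every pivot with a larger number. Games between ungrouped players are arbitrary. It remains to decide the games between a probe and its own pivots.

For integers $j$ let $d_j=(1+\varepsilon)^j$. Since $(1+\varepsilon)^M\ge1/\varepsilon$, we have $d_{j-M}\le\varepsilon d_j$. For $j\ge0$, *run* $j$ governs group $j\bmod M$ in the rounds $\tau$ with $\max\{M,d_{j-M}\}<\tau\le d_j$. The runs of each group partition the rounds after round $M$. Divide run $j$ into $M$ consecutive blocks, possibly empty, of at most $L=\lceil d_j/M\rceil$ rounds each.

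A run maintains an interval $I$ of pivots, initially all of them, and counters $\alpha,\beta$, initially 0. The invariant is that for every $p\in I$, in the completed blocks of the run, the probe lost at most $\alpha$ games to pivots numbered at least $p$, and won at most $\beta$ games against pivots numbered at most $p$.

In a block, let $z$ be the last pivot in the first half of $I$. The probe loses to all pivots up to $z$ and beats the rest. Suppose this produces $l$ losses and $w$ wins. The adversary can preserve the invariant by keeping the first half of $I$ and adding $l$ to $\alpha$, or by keeping the second half and adding $w$ to $\beta$. She takes the option with the smaller value of
$$\Phi=e^{\varepsilon\alpha/L}+e^{\varepsilon\beta/L}.$$
By convexity and the inequality of arithmetic and geometric means, $\Phi$ increases by at most
$$\frac{e^\varepsilon-1}{L}\min\bigl\{l\,e^{\varepsilon\alpha/L},\ w\,e^{\varepsilon\beta/L}\bigr\}\le\frac{\varepsilon+\varepsilon^2}{L}\cdot\frac{l+w}{4}\,\Phi.$$
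At the end of the run one pivot $p$ remains, and $\Phi\le2\exp\bigl((\varepsilon+\varepsilon^2)d_j/(4L)\bigr)$. If $d_j\ge M$, then $L\le2\varepsilon^2d_j$, and so
$$\max\{\alpha,\beta\}\le\frac{L\ln2}{\varepsilon}+\frac{(1+\varepsilon)d_j}{4}\le\Bigl(\frac14+2\varepsilon\Bigr)d_j.$$

Suppose the algorithm stops at time $t>M$. Choose $j$ with $t\le d_j<(1+\varepsilon)t$, and complete run $j$ with empty rounds. Let $x$ be its probe, $p$ its final pivot, and $H$ the union of the groups before group $j\bmod M$. Using the pivots of this run, define
$$S=H\cup\{1,\dots,p-1\}\cup\{x\},\qquad S'=H\cup\{1,\dots,p\}.$$
Neither set is hit in the first $M$ rounds. Afterwards, $S$ is hit only when $x$ loses to a pivot numbered at least $p$, and $S'$ only when $x$ beats a pivot numbered at most $p$. At most $d_{j-M}\le\varepsilon d_j$ such games precede the run. Each set is therefore hit at most $(\frac14+3\varepsilon)(1+\varepsilon)t$ times, and
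$$\rho(B)\ge\frac4{(1+12\varepsilon)(1+\varepsilon)}\ge4-52\varepsilon.\qquad∎$$

## 6 Conclusion

The infimum of the regret ratio for selection is exactly 3 for every $n\ge5$. For ranking it is at most 4, and it tends to 4 as $n$ grows. A single tournament achieves $3+\varepsilon$ and $4+\varepsilon$ in $O(\varepsilon^{-2}\log n)$ rounds, and its rankings keep their guarantee however long it continues. We leave open whether the same bounds can be reached with pairings computed in polynomial time and with small constants.
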